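# A Short Proof of Convergence for Compressed Decentralized Learning with Discounted Error-Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

DEFD-PSGD is a decentralized stochastic gradient method in which each node compresses its model update and feeds a discounted copy of the compression error into the next round. Its nonconvex convergence theorem was originally derived by unrolling the iteration, diagonalizing the connectivity matrix, and estimating the resulting multiple sums. We give a short, self-contained proof that uses none of these steps. Measuring whole trajectories in one norm reduces the network analysis to two scalar inequalities, each read off a single iteration. The proof recovers the original constants, halves the network and compression part of the variance term, and accounts for correlations that the original argument omits. The printed theorem lacks a positivity condition that its own proof uses. We show that it is false without this condition, and we give a valid bound on the entire printed range of compression levels.

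## 1 Introduction

In decentralized learning, nodes minimize an average of local losses by exchanging messages with their neighbors. The paper *Compressed Decentralized Learning with Error-Feedback under Data Heterogeneity* (Anonymous, n.d.), which we call the *source paper*, introduces DEFD-PSGD for the case where these messages are compressed. Its Theorem 1 bounds the average squared gradient norm for smooth nonconvex losses and heterogeneous data, without assuming bounded gradients.

**General Challenges.** Disagreement among nodes enlarges the messages, larger messages produce larger compression errors, and these errors create further disagreement. A proof must close this loop. It must also use the randomness of the compressor: the triangle inequality alone amplifies the squared errors by $(1-\rho)^{-2}$, whereas the theorem has the factor $(1-\rho^2)^{-1}$. Here $1-\rho$ is the spectral gap.

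**Motivating Example.** Let $f(x)=\|x\|^2/2$, and let $\bar x_t$ and $\bar e_t$ be the average model and average residual. An unbiased compressor makes $\bar e_t$ uncorrelated with $\bar x_t+\bar e_t$, the model that the last round would have produced without compression. Hence

$$\mathbb E\langle\nabla f(\bar x_t),\bar e_t\rangle=-\mathbb E\|\bar e_t\|^2 .$$

So the residual cannot be treated as fresh noise when it is fed back, although the source proof sets this term to zero. This leads to our question:

*Can the DEFD-PSGD bound be proved directly from the one-step update, with all correlations retained and no loss in the constants?*

**Our Contributions.**

1. We answer the question with an elementary proof in four steps (Appendix B). Its main observation is that the correlation between models and residuals involves only the *diagonal* of the connectivity matrix, and that this diagonal has a favorable sign.
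2. Our Theorem 1 needs no auxiliary parameters $a,b,c$ and holds for every discount $\gamma\ge0$. One application of Cauchy–Schwarz gives the source theorem (Corollary 1).
3. We show that the source theorem needs its constant $C_1$ to have a positive denominator. A two-node example refutes the statement without this condition.

## 2 Related Works

Lian et al. (2017) analyze decentralized SGD by combining descent for the average model with a bound on disagreement. Tang et al. (2018) extend this plan to DCD-PSGD, which is DEFD-PSGD with $\gamma=0$. The source paper follows their analysis and adds an inequality that bounds the accumulated residual by a multiple of itself plus the accumulated gradients. We keep both the overall plan and this self-bounding idea. The appendix of the source paper is the only earlier argument for the theorem that we know of.

Two further ideas are borrowed. Closing a loop of inequalities between norms of whole sequences is the small-gain method of control theory, which Nedić et al. (2017) apply to distributed optimization with weighted supremum norms. Adding the residual back to the iterate is familiar from the virtual iterates of Stich et al. (2018) and Karimireddy et al. (2019). We use the corrected iterate only to evaluate correlations.

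Wu et al. (2018) study scaled error feedback with unbiased quantization for quadratic objectives under full aggregation. Koloskova et al. (2019), Islamov et al. (2025), and Alghunaim & Yuan (2026) analyze other compressed decentralized methods. Their theorems allow biased compressors but concern different iterations. Our proof does not invoke a result from any of these works.

## 3 Problem Formulation

**Objective Function.** There are $n\ge2$ nodes, and the objective on $\mathbb R^N$ is

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x;\xi),\qquad f^*=\inf f>-\infty .$$

**Decentralized Setting.** Nodes average with a connectivity matrix $W$ whose entries are nonnegative, as in the source paper. Local vectors are stored as columns:

$$X_t=[x_t^1,\dots,x_t^n],\qquad E_t=[e_t^1,\dots,e_t^n],\qquad G_t=[\nabla F_1(x_t^1;\xi_t^1),\dots,\nabla F_n(x_t^n;\xi_t^n)].$$

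Their column averages are $\bar x_t,\bar e_t,\bar g_t$. Right multiplication by $P=I-\mathbf 1\mathbf 1^\top/n$ subtracts the column average. We abbreviate

$$u_t=\nabla f(\bar x_t),\qquad h_t=\overline{\nabla f}(X_t)=\frac1n\sum_{i=1}^n\nabla f_i(x_t^i).$$

**Trajectory Norm.** Fix $T\ge1$. For a sequence of random matrices $Z_t$ with $q$ columns ($q=n$, or $q=1$ for vectors), put

$$\|Z_t\|_T=\Big(\frac1{qT}\sum_{t=0}^{T-1}\mathbb E\|Z_t\|_F^2\Big)^{1/2}.$$

The index $t$ on the left is a dummy variable. This is an $L^2$ norm, and for matrices with $n$ columns,

$$\|Z_t\|_T^2=\|\bar z_t\|_T^2+\|Z_tP\|_T^2. \tag{1}$$

## 4 DEFD-PSGD Algorithm

### 4.1 The Algorithm

All nodes start at the same point $x_0$, and $E_0=0$. The copies that a node keeps of its neighbors' models are always exact, so they can be eliminated from the description. With learning rate $\eta>0$, discount $\gamma\ge0$, and a compressor $\mathcal C$ applied to each column, Algorithm 1 of the source paper is

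$$V_t=X_t(W-I)-\eta G_t+\gamma E_t,\qquad E_{t+1}=V_t-\mathcal C(V_t),\qquad X_{t+1}=X_t+V_t-E_{t+1}. \tag{2}$$

### 4.2 Convergence Analysis

**Assumption 1.**

- *Network.* $W=W^\top$ and $W\mathbf 1=\mathbf 1$. The eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ satisfy $\rho:=\max_{i\ge2}|\lambda_i|<1$. We write $\mu=\max_{i\ge2}|\lambda_i-1|$.
- *Smoothness.* Each $\nabla f_i$ is $L$-Lipschitz.
- *Gradient noise.* Stochastic gradients are unbiased, and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.
- *Heterogeneity.* $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\epsilon^2$ for all $x$.
- *Compression.* $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|v-\mathcal C(v)\|^2\le\beta\|v\|^2$ for all $v$.

Every sample and every compression uses fresh randomness, independently across nodes and rounds. The source paper uses this convention in its equation (B.7), and Tang et al. (2018) state it explicitly for the compressor. Equation labels of the form (B.7) always refer to the source paper. We need the compression bound only in mean square, whereas the source paper imposes it on every realization.

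**Theorem 1.** *Under Assumption 1, put*

$$k=\frac{\mu}{1-\rho},\qquad \nu=\sqrt{k^2(1+\gamma)^2+\gamma^2},$$

*and suppose $\beta\nu^2<1$. Take any $C\ge C_*:=\beta(1+k)^2/(1-\nu\sqrt\beta)^2$, and set*

$$K=\frac{\eta^2L^2}{(1-\rho)^2}+\eta C(1+\gamma^2)\Big(\frac{\eta L^2}{1-\rho^2}+\frac{L}{2n}\Big),\qquad B=\eta L+4K. \tag{3}$$

*If $B\le1$, then*

$$\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E\|\nabla f(\bar x_t)\|^2+(1-B)\,\mathbb E\|\overline{\nabla f}(X_t)\|^2\Big)\le\frac{2(f(x_0)-f^*)}{\eta T}+\Big(\frac{\eta L}{n}+4K\Big)\sigma^2+8K\epsilon^2. \tag{4}$$

The proof tracks the disagreement, the residual, and the gradient size:

$$d=\|X_tP\|_T,\qquad r=\|E_{t+1}\|_T,\qquad g=\|G_t\|_T .$$

The network enters only through the two inequalities

$$d\le\eta g+\sqrt{\rho^2d^2+(1+\gamma^2)r^2}, \tag{5}$$

$$r\le\sqrt\beta\Big(\eta g+\sqrt{\mu^2d^2+(2\gamma+\gamma^2)r^2}\Big). \tag{6}$$

A particular choice of $C$ gives the source theorem.

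**Corollary 1 (Theorem 1 of the source paper).** *Let Assumption 1 hold, let $a,b,c>0$, and suppose that the denominator of*

$$C_1=\frac{\beta\big(\mu^2(1+a)(1+b^{-1})(1+c)+2(1+a^{-1})(1-\rho)^2\big)}{(1-\rho)^2-\beta\mu^2(1+a)(1+b)-\beta\gamma^2\big(\mu^2(1+a)(1+b^{-1})(1+c^{-1})+2(1+a^{-1})(1-\rho)^2\big)}$$

*is positive. Let $K_1,B_1$ be given by (3) with $C=C_1$. If $B_1\le1$, then*

$$\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E\|\nabla f(\bar x_t)\|^2+(1-B_1)\,\mathbb E\|\overline{\nabla f}(X_t)\|^2\Big)\le\frac{2(f(x_0)-f^*)}{\eta T}+\Big(\frac{\eta L}{n}+8K_1\Big)\sigma^2+8K_1\epsilon^2. \tag{7}$$

This is the source bound with identical constants. We have restored the squared norms on the left, which appear in the source proof but not in its statement. The source hypothesis $\gamma\ge b/2$ is unnecessary.

**The upper bound of β.** In place of positivity of the denominator, the source theorem prints the condition

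$$\beta<\frac{(1-\rho)^2}{\mu^2(1+a)(1+b)+\mu^2\gamma^2(1+a)(1+b^{-1})(1+c)+\gamma^2(1+a)(1-\rho)^2}. \tag{8}$$

This permits $C_1<0$, and then (7) can fail (Appendix A.2). Positivity is evidently what was intended: the source proof needs it in (B.21) and (B.26), and it is exactly the restriction on $\beta$ in the source's own Corollary 1.

Theorem 1 still covers the whole range (8). Since $(1+b)+\gamma^2(1+b^{-1})\ge(1+\gamma)^2$, condition (8) implies $\beta\nu^2<1$. Thus $C_*$ can be used wherever $C_1$ is negative or undefined.

**Comparison with the original proof.**

| Task | Source paper | This paper |
|---|---|---|
| Disagreement | Unrolling, diagonalization, and triple sums, (B.9)–(B.13) | One-step inequality (5) |
| Residual | A second unrolling, three free parameters, and a further recursion, (B.15)–(B.29) | One-step inequality (6) |
| Correlation of the fed-back residual | Omitted in (B.6), (B.7), and (B.10) | Bounded using (9) and (13) |
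| Heterogeneity | Assumed at the distinct local models in (B.30) | Needed only at a common point |

If the heterogeneity assumption is instead read as it is used in (B.30), our proof still applies, as noted in Step 4.

## 5 Conclusion

The convergence bound for DEFD-PSGD follows from two scalar inequalities, a descent step, and a variance decomposition. Nonnegative self-weights make the model–residual correlation harmless in the disagreement bound. In the descent bound, that correlation at most doubles two error terms that are already present, and the original constants have room for this factor.

## References

Sulaiman A. Alghunaim and Kun Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript under double-blind review, n.d.

Rustem Islamov, Yuan Gao, and Sebastian U. Stich. Towards faster decentralized stochastic optimization with communication compression. In *ICLR*, 2025.

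Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

Anastasia Koloskova, Sebastian U. Stich, and Martin Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. In *ICML*, 2019.

Xiangru Lian, Ce Zhang, Huan Zhang, Cho-Jui Hsieh, Wei Zhang, and Ji Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *NeurIPS*, 2017.

Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

Sebastian U. Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

Hanlin Tang, Shaoduo Gan, Ce Zhang, Tong Zhang, and Ji Liu. Communication compression for decentralized training. In *NeurIPS*, 2018.

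Jiaxiang Wu, Weidong Huang, Junzhou Huang, and Tong Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. In *ICML*, 2018.

# Appendix

## A Additional Details on the Original Statement

### A.1 Proof of Corollary 1

By Theorem 1, it suffices to show that $\beta\nu^2<1$ and $C_1\ge C_*$. Both are clear if $\beta=0$, so let $\beta>0$. The five weights

$$w_1=(1+a)(1+b),\qquad w_2=(1+a)(1+b^{-1})(1+c),$$

$$w_3=(1+a)(1+b^{-1})(1+c^{-1}),\qquad w_4=w_5=2(1+a^{-1})$$

satisfy $\sum_j w_j^{-1}=1$. Put $z=\sqrt{C_1}$. Clearing the denominator of $C_1$ and applying Cauchy–Schwarz gives

$$z^2=\beta\big(w_1(kz)^2+w_2k^2+w_3(k\gamma z)^2+w_4+w_5(\gamma z)^2\big)\ge\beta\big(1+k+(k+k\gamma+\gamma)z\big)^2 .$$

Since $k+k\gamma+\gamma\ge\nu$, we obtain $z(1-\nu\sqrt\beta)\ge\sqrt\beta(1+k)>0$. This proves both claims. ∎

### A.2 Condition (8) Alone Is Insufficient

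Take $n=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $f_{1,2}(x)=x^2/2\pm x$ on $\mathbb R$, and $x_0=0$. Use exact gradients and the identity compressor. Assumption 1 holds with $\rho=\sigma=0$, $\mu=L=\epsilon=1$, and $\beta=1/15$.

Let $a=b=c=\gamma=1$. Then $\gamma\ge b/2$, and (8) holds because it reads $\beta<1/14$. However,

$$C_1=\frac{12\beta}{1-16\beta}=-12,\qquad K_1=-23\eta^2-6\eta,$$

so $B_1<1$ for every $\eta>0$. By symmetry, $\bar x_t=h_t=0$ for all $t$. Inequality (7) would therefore assert $0\le8K_1<0$.

## B Proof of Theorem 1

The gradients grow at most linearly, so induction on $t$ shows that all second moments below are finite. Since $X_0P=0$ and $E_0=0$, we have $d\le\|X_{t+1}P\|_T$ and $\|E_t\|_T\le r$.

For $t\ge1$, condition on everything preceding the compression in round $t-1$. Then $X_t+E_t=X_{t-1}+V_{t-1}$ is known, while the columns of $E_t$ are independent and have mean zero. Hence, for every fixed $n\times n$ matrix $M$,

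$$-\mathbb E\langle X_tM,E_t\rangle=\mathbb E\langle E_tM,E_t\rangle=\sum_{i=1}^nM_{ii}\,\mathbb E\|e_t^i\|^2,\qquad \mathbb E\langle\nabla f(\bar x_t+\bar e_t),\bar e_t\rangle=0. \tag{9}$$

These identities are trivial for $t=0$. The choices $M=P$ and $M=I-P$ give

$$\|E_tP\|_T^2\le\|E_{t+1}P\|_T^2=\Big(1-\frac1n\Big)r^2,\qquad \|\bar e_t\|_T^2\le\|\bar e_{t+1}\|_T^2=\frac{r^2}{n}.$$

**Step 1: the two scalar inequalities.** By (2),

$$X_{t+1}P+\eta G_tP=X_tWP+\gamma E_tP-E_{t+1}P .$$

The last term has mean zero given $X_t,E_t$, so it is orthogonal to the other two terms on the right. Also $\|X_tWP\|_T\le\rho d$. For the remaining cross term, apply (9) with $M=WP$, whose diagonal entries are $W_{ii}-1/n\ge-1/n$. The squared norm of the right side is then at most

$$\rho^2d^2+\Big[(1+\gamma^2)\Big(1-\frac1n\Big)+\frac{2\gamma}{n}\Big]r^2\le\rho^2d^2+(1+\gamma^2)r^2 .$$

The triangle inequality gives (5).

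Likewise, $\|X_t(W-I)\|_T\le\mu d$, and the diagonal entries of $W-I$ are at least $-1$. So (9) gives

$$\|V_t+\eta G_t\|_T^2=\|X_t(W-I)+\gamma E_t\|_T^2\le\mu^2d^2+(2\gamma+\gamma^2)r^2 .$$

Since $r\le\sqrt\beta\,\|V_t\|_T$, the triangle inequality gives (6).

**Step 2: solving them.** Inequality (5) implies $(1-\rho)d\le\eta g+\sqrt{1+\gamma^2}\,r$, and hence $\mu d\le k\eta g+k\sqrt{1+\gamma^2}\,r$. Substitute this into (6) and use the triangle inequality in $\mathbb R^2$:

$$r\le\sqrt\beta\Big((1+k)\eta g+\sqrt{k^2(1+\gamma^2)+2\gamma+\gamma^2}\;r\Big)\le\sqrt\beta\big((1+k)\eta g+\nu r\big).$$

The last inequality uses $k\ge1$, which holds because $\mu\ge1-\lambda_2\ge1-\rho$. As $\nu\sqrt\beta<1$,

$$r^2\le C_*\eta^2g^2\le C\eta^2g^2. \tag{10}$$

Next, square (5) and use $\alpha(x+y)^2\le\frac{\alpha}{1-\alpha}x^2+y^2$ with $\alpha=(1+\rho^2)/2$. This gives

$$\frac{1-\rho^2}{2}\,d^2\le\frac{1+\rho^2}{1-\rho^2}\,\eta^2g^2+(1+\gamma^2)r^2 .$$

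Because $1+\rho^2\le(1+\rho)^2$, we conclude that

$$d^2\le\frac{2\eta^2g^2}{(1-\rho)^2}+\frac{2(1+\gamma^2)r^2}{1-\rho^2}. \tag{11}$$

**Step 3: descent.** Put $\ell=\eta L$, so that $0\le\ell\le B\le1$, and define

$$m=\|u_t-h_t\|_T,\qquad R=m^2+\frac{L(1+\gamma^2)}{\eta n}\,r^2 .$$

Averaging the columns of (2) gives

$$\bar x_{t+1}-\bar x_t=(\gamma\bar e_t-\eta h_t)-\eta(\bar g_t-h_t)-\bar e_{t+1}.$$

The first term is known at the start of round $t$. The second has conditional mean zero and variance at most $\eta^2\sigma^2/n$. The third has conditional mean zero even after the samples are drawn. By smoothness,

$$\mathbb E\big[f(\bar x_{t+1})-f(\bar x_t)\big]\le\mathbb E\langle u_t,\gamma\bar e_t-\eta h_t\rangle+\frac L2\Big(\mathbb E\|\gamma\bar e_t-\eta h_t\|^2+\frac{\eta^2\sigma^2}{n}+\mathbb E\|\bar e_{t+1}\|^2\Big).$$

Multiply by $2/\eta$, use $2\langle u_t,h_t\rangle=\|u_t\|^2+\|h_t\|^2-\|u_t-h_t\|^2$, and average over $t$:

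$$\|u_t\|_T^2+(1-\ell)\|h_t\|_T^2\le\frac{2(f(x_0)-f^*)}{\eta T}+\frac{\ell\sigma^2}{n}+R+\frac1T\sum_{t=0}^{T-1}\frac{2\gamma}{\eta}\,\mathbb E\langle u_t-\ell h_t,\bar e_t\rangle. \tag{12}$$

We claim that the last term is at most $R$. By (9) and smoothness,

$$\mathbb E\langle u_t,\bar e_t\rangle=\mathbb E\langle\nabla f(\bar x_t)-\nabla f(\bar x_t+\bar e_t),\bar e_t\rangle\le L\,\mathbb E\|\bar e_t\|^2 .$$

Write $u_t-\ell h_t=(1-\ell)u_t+\ell(u_t-h_t)$, and use $2\gamma L\langle u_t-h_t,\bar e_t\rangle\le\|u_t-h_t\|^2+\gamma^2L^2\|\bar e_t\|^2$. Then

$$\frac{2\gamma}{\eta}\,\mathbb E\langle u_t-\ell h_t,\bar e_t\rangle\le\mathbb E\|u_t-h_t\|^2+\frac L\eta\big[(1-\ell)\,2\gamma+\ell\gamma^2\big]\,\mathbb E\|\bar e_t\|^2. \tag{13}$$

The bracket is a convex combination of $2\gamma$ and $\gamma^2$, so it is at most $1+\gamma^2$. Averaging over $t$ proves the claim.

**Step 4: bounding $2R$.** Let $Z_t$ have columns $\nabla f_i(x_t^i)-\nabla f_i(\bar x_t)$, and put $p=\|Z_tP\|_T$. The column average of $Z_t$ is $h_t-u_t$, so (1) and smoothness give

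$$m^2+p^2=\|Z_t\|_T^2\le L^2d^2. \tag{14}$$

The vector $\nabla f_i(x_t^i)-h_t$ equals $\nabla f_i(\bar x_t)-u_t$ plus the $i$-th column of $Z_tP$. Separating the sampling noise and applying (1) to the exact local gradients therefore gives

$$g^2\le\sigma^2+\|h_t\|_T^2+2\epsilon^2+2p^2. \tag{15}$$

This is the only use of heterogeneity. If that assumption is imposed directly at the local models, (15) holds even with $\epsilon^2$ in place of $2\epsilon^2+2p^2$.

Now apply (14), then (10) and (11) with the definition (3) of $K$, and finally (15):

$$2R+2p^2\le2L^2d^2+\frac{2L(1+\gamma^2)}{\eta n}\,r^2\le4Kg^2\le4K\big(\|h_t\|_T^2+\sigma^2+2\epsilon^2\big)+8Kp^2 .$$

Since $4K\le B\le1$, we have $8Kp^2\le2p^2$. Hence

$$2R\le4K\big(\|h_t\|_T^2+\sigma^2+2\epsilon^2\big).$$

By Step 3, the last two terms of (12) sum to at most $2R$. Substituting this bound and moving $4K\|h_t\|_T^2$ to the left yields (4). ∎
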